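# ON-LINE TRACKING OF GENERALIZED EQUATIONS WITH AND WITHOUT JUMPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-line schemes that solve one linear complementarity problem (LCP) per time step are usually analyzed under strong regularity. We ask whether a scheme that may choose among several solutions needs this property. For a linear generalized equation over a polyhedral cone, we prove that every Lipschitz path of right-hand sides has *some* continuous solution path if and only if the equation is strongly regular. We then characterize the equations for which every such path has a solution path of bounded variation. These can be tracked on-line, with total movement at most a constant times that of the data. For every matrix outside an algebraic hypersurface, the condition is simply solvability for all right-hand sides. For smooth nonlinear problems whose linearization satisfies the condition, and for data near the reference value, one LCP per step with a suitable selection rule has second-order error at all but a prescribed fraction of the steps.

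**Key words.** generalized equations, strong regularity, on-line, complementarity, Q-matrices, bounded variation

**AMS subject classifications.** 49J53, 49K40, 90C30, 90C31, 90C33

## 1. Introduction

In on-line optimization and control, the data of a nonlinear programming (NLP) problem move along a path that is not known in advance. The computed solution should follow them without moving much more than they do. Large moves spoil the linearization on which the next step is based, and they are passed on to the controlled system.

Zavala and Anitescu [14] cast this task as a parametric generalized equation (GE). They showed that, under strong regularity [10], one LCP per step keeps the tracking error of second order in the time step. Later work obtained fourth order with two linearized problems per step [2] and treated splitting methods [6], again under strong regularity. The method in [8] allows nonunique multipliers but keeps a strong second-order condition.

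Converse results are also available. Over polyhedral sets, the Aubin property, and even lower semicontinuity of the linearized solution map near the reference point, imply strong regularity [3]; see [9] for LCPs. These results require *every* nearby solution to persist under perturbation. A tracking scheme needs only one solution at a time, and it can use the history of the data to avoid branches that are about to disappear.

Path-following with jumps is developed in [5] for generic one-parameter problems. That analysis concerns a fixed path and does not bound the jumps uniformly over data paths. Selections of bounded variation exist when the solution *set* has bounded variation [1]. This hypothesis can fail as soon as the data oscillate across a fold.

We therefore ask: **which GEs can be tracked along every data path, if the scheme may choose its branch?** For an LCP with matrix $M$, our answer is as follows.

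- Every Lipschitz data path has a continuous solution path if and only if $M$ is a P-matrix, that is, all its principal minors are positive.
- For almost every $M$, every Lipschitz data path has a solution path of bounded variation if and only if $M$ is a Q-matrix, that is, the LCP is always solvable.

Behind the second statement is a characterization valid for all matrices and all polyhedral cones. It also shows that if bounded movement can be achieved with knowledge of the future, it can be achieved on-line. We use this to extend the iteration of [14] to problems that are not strongly regular. To our knowledge these results are new. The construction borrows hysteresis switching from control and potential functions from amortized analysis [12].

Section 2 fixes the setting, and Section 3 proves the characterizations. Section 4 gives the tracking algorithm, which Section 5 applies to NLP. An example and conclusions follow.

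## 2. Generalized Equations

Given data $p$, we seek $w\in\Re^n$ with

$$0\in F(w,p)+\mathcal N_K(w). \tag{2.1}$$

Here $F$ is continuously differentiable, $K$ is a convex polyhedron, and $\mathcal N_K$ is its normal cone operator. Norms are Euclidean, and paths are defined on compact intervals. For a finite sequence we write $\operatorname{var}(z)=\sum_k\|z_{k+1}-z_k\|$.

### 2.1. The Two-Variable Case

The possible behaviors already appear in the optimality conditions of

$$\min_{w\ge0}\ \tfrac12(w_1^2+w_2^2)+b\,w_1w_2-(1+s)w_1-(1-s)w_2,$$

with fixed $b\ge0$ and data $|s|<1$. Let $s_0=(b-1)/(b+1)$. The point $(1+s,0)$ is stationary for $s\ge-s_0$, and $(0,1-s)$ is stationary for $s\le s_0$.

If $b<1$, the solution is unique and Lipschitz in $s$. If $b=1$, it jumps whenever $s$ changes sign, so the Lipschitz path $s=t^2\sin(1/t)$ forces infinite variation. If $b>1$, jumps are still unavoidable, but the two branches overlap. A scheme that keeps its branch as long as possible sees the data travel at least $2s_0$ between jumps.

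In higher dimensions the overlaps shrink where several active-set changes meet, and the data may circle such points at every scale. This is the main difficulty in Section 3.

### 2.2. Linearized Generalized Equations

Let $w^*$ solve (2.1) at $p^*$. Set $F^*=F(w^*,p^*)$ and $M=F_w(w^*,p^*)$. The critical cone $C$ consists of the vectors tangent to $K$ at $w^*$ and orthogonal to $F^*$. By the reduction lemma [4, Lemma 2E.4], for all small $u$ and $\nu$,

$$\nu-F^*\in\mathcal N_K(w^*+u)\iff \nu\in\mathcal N_C(u). \tag{2.2}$$

The linearized generalized equation (LGE) is thus

$$r\in Mu+\mathcal N_C(u). \tag{2.3}$$

By homogeneity, $w^*$ is strongly regular exactly when (2.3) has a unique solution for every $r$ and this solution is Lipschitz in $r$.

Let $\Pi$ be the projection onto $C$, and define

$$\Psi(z)=M\Pi z+z-\Pi z,\qquad G(z,p)=F^*+M\Pi z-F(w^*+\Pi z,p).$$

Solutions of (2.3) correspond to solutions of $\Psi(z)=r$ through $u=\Pi z$ and $z=u+r-Mu$. Likewise, near $(w^*,p^*)$ and for small $r$, solutions of $r\in F(w,p)+\mathcal N_K(w)$ correspond to small solutions of

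$$\Psi(z)-G(z,p)=r \tag{2.4}$$

through $w=w^*+\Pi z$ and $z=w-w^*+r+F^*-F(w,p)$. Note that $G(0,p^*)=0$, and that the Lipschitz constant of $G$ in $z$ is arbitrarily small near $(0,p^*)$. A *lift* of a path or sequence $r$ is a path or sequence $z$ with $\Psi(z)=r$.

Since $\Pi$ is piecewise linear, we can fix finitely many hyperplanes through the origin such that $\Pi$ equals a linear map $\Pi_P$ on each *chamber* $P$. A chamber is the closure of a component of the complement of the hyperplanes. On $P$, the map $\Psi$ has matrix

$$A_P=I+(M-I)\Pi_P .$$

For $C=\Re^n_+$ the chambers are the orthants, and the numbers $\det A_P$ are the principal minors of $M$, including the empty minor $1$.

**THEOREM 2.1.** *(Robinson [11]). The map $\Psi$ is a bijection with Lipschitz inverse if and only if all $\det A_P$ have the same nonzero sign.*

Let $X$ be the union of the chambers with $A_P$ nonsingular, and let $\kappa$ be the largest $\|A_P^{-1}\|$ among them. We call the LGE *nondegenerate* if $X=\Re^n$. Let $\Lambda$ be the intersection of all the hyperplanes, with $\Lambda=\Re^n$ if there are none.

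**DEFINITION 2.2.** *(Stable Solvability). The LGE is stably solvable if there is $\epsilon>0$ such that $\Psi(z)=g(z)$ has a solution in $X$ for every $\epsilon$-Lipschitz $g:\Re^n\to\Re^n$.*

**DEFINITION 2.3.** *(Potential). A potential with constant $L>0$ is a lower semicontinuous $V:\Re^n\to[0,\infty]$, zero on $\Lambda$ and infinite outside $X$, with the following property. For every $z\in\operatorname{dom}V$ and $r'\in\Re^n$ there is $z'$ such that*

$$\Psi(z')=r',\qquad \|z'-z\|+V(z')\le V(z)+L\|r'-\Psi(z)\|. \tag{2.5}$$

With $V\equiv0$, condition (2.5) is metric regularity. In general, $V$ stores credit earned by past motion of the data, and this credit pays for jumps.

## 3. Tracking Results

### 3.1. Tracking without Jumps

**THEOREM 3.1.** *(Necessity of Strong Regularity). Suppose every polygonal path $r(t)$ has a continuous path of solutions of (2.3). Then $w^*$ is strongly regular.*

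*Proof.* The hyperplanes partition $\Re^n$ into relatively open cones, called faces. Faces of dimension $n-1$ are called walls. Consider the linear spans of the images of the faces under $\Psi$. Let $\mathcal Y$ be the union of the spans of dimension at most $n-1$, and $\mathcal Z$ the union of those of dimension at most $n-2$. Preimages of points outside $\mathcal Y$ lie in the interiors of nonsingular chambers. Call a polygonal path *admissible* if it misses $\mathcal Z$ and its vertices lie outside $\mathcal Y$. Such a path meets $\mathcal Y$ finitely often.

Let $z$ be a continuous lift of an admissible path. Each $z(t)$ lies in an open chamber or in a wall. In the first case the chamber is nonsingular, because $r(t')\notin\mathcal Y$ for $t'\ne t$ near $t$. In the second case the image of the wall spans a hyperplane, which the path crosses transversally at time $t$. A nonsingular chamber adjacent to the wall is mapped to one side of this hyperplane. Hence both adjacent chambers are nonsingular and are mapped to opposite sides. Their matrices agree on the wall, so

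$$\text{the two chambers at a wall met by }z\text{ have determinants of equal nonzero sign.} \tag{3.1}$$

In both cases $\Psi$ is injective near $z(t)$. Therefore two continuous lifts that agree at one time agree at all times, and an admissible path has finitely many continuous lifts.

Call an admissible path *minimal* if it has the least possible number of continuous lifts. By hypothesis this number is positive. If we prolong a minimal path admissibly, restriction of lifts is injective, and by minimality it is bijective. So the prolonged path is minimal, and *every* lift of the original path extends to it.

Call a chamber *reached* if a lift of a minimal path ends in its interior. Some chamber is reached. Let $P$ be reached, with the path ending at $r_1$, and let $P'$ share a wall with $P$. The points $r_2$ for which the open segment $(r_1,r_2)$ crosses the image of that wall form a nonempty open set. Those for which the segment is not admissible lie in finitely many hyperplanes. We can therefore prolong the path by an admissible segment of this kind.

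The extended lift equals $A_P^{-1}r(t)$ until it meets the wall. By (3.1), $\det A_P\det A_{P'}>0$. Stopping just after the crossing shows that $P'$ is reached. Any two chambers are joined by a chain of walls, so all determinants have the same nonzero sign, and Theorem 2.1 applies. ∎

**COROLLARY 3.2.** *Consider $r\in F(w,p^*)+\mathcal N_K(w)$. Suppose there are $L,\delta>0$ such that every $\ell$-Lipschitz path $r$ on $[0,1]$, with $r(0)=0$ and $\ell\le\delta$, has an $L\ell$-Lipschitz solution path starting at $w^*$. Then $w^*$ is strongly regular. If the LGE is nondegenerate, continuity of the solution paths suffices.*

*Proof.* Let $r$ be polygonal. After adding an initial segment, we may assume $r(0)=0$. Let $w_\eta$ be a solution path for $\eta r$. The paths $u_\eta=(w_\eta-w^*)/\eta$ are uniformly Lipschitz, and (2.2) gives

$$r-\eta^{-1}\bigl(F(w^*+\eta u_\eta,p^*)-F^*\bigr)\in\mathcal N_C(u_\eta).$$

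As $\eta\to0$, a subsequence converges uniformly to a continuous solution path of (2.3). Now apply Theorem 3.1.

In the nondegenerate case, take a ball around $0$ on which $G(\cdot,p^*)$ is $1/(2\kappa)$-Lipschitz. By (2.4), a continuous solution path satisfies $\|z(t)\|\le2\kappa\|r(t)\|$ while in this ball, so it stays there if $\delta$ is small. Whenever $z(t)$ and $z(t')$ lie in one chamber, $\|z(t)-z(t')\|\le2\kappa\ell|t-t'|$. Thus $[0,1]$ is covered by finitely many closed sets on which $z$ is $2\kappa\ell$-Lipschitz. It follows that $z$, and hence $w$, is $2\kappa\ell$-Lipschitz on $[0,1]$. ∎

**Discussion of Theorem 3.1.** The converse is immediate. The solution path in the hypothesis may start anywhere and depend on the whole data path. Neither memory nor foresight can therefore replace strong regularity if jumps are forbidden. The equation $w^3=r$ shows why continuity alone is not enough in the degenerate nonlinear case.

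### 3.2. Tracking with Jumps

**THEOREM 3.3.** *(Bounded Movement). For any matrix $M$ and polyhedral cone $C$, the following are equivalent.*

*(i) Every Lipschitz path $r(t)$ has a path of solutions of (2.3) of bounded variation.*

*(ii) There is $L$ such that every finite sequence $r_0=0,r_1,\dots,r_m$ has solutions $u_0=0,u_1,\dots,u_m$ of (2.3) with $\operatorname{var}(u)\le L\operatorname{var}(r)$.*

*(iii) The LGE is stably solvable.*

*(iv) The LGE has a potential.*

We need three lemmas. The first adapts the Lyusternik–Graves iteration [4].

**LEMMA 3.4.** *Let $V$ be a potential with constant $L$, and let $g$ be $\epsilon$-Lipschitz with $L\epsilon<1$. For every $z\in\operatorname{dom}V$ there is $z'$ with $\Psi(z')=g(z')$ and*

$$(1-L\epsilon)\|z'-z\|+V(z')\le V(z)+L\|\Psi(z)-g(z)\|.$$

*Proof.* Set $z_0=z$, and obtain $z_{j+1}$ from (2.5) at $z_j$ with $r'=g(z_j)$. For $j\ge1$ we have $\|g(z_j)-\Psi(z_j)\|\le\epsilon\|z_j-z_{j-1}\|$. Summing (2.5) gives

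$$(1-L\epsilon)\sum_{j<k}\|z_{j+1}-z_j\|+V(z_k)\le V(z)+L\|\Psi(z)-g(z)\|.$$

Hence $z_k$ converges. By lower semicontinuity of $V$, its limit is the required point. ∎

The other two lemmas set up an induction on the number of hyperplanes. A *system* $\mathcal S$ consists of finitely many hyperplanes through the origin, a nonempty union $X$ of their chambers, and a map $\Psi:X\to\Re^n$ given by a nonsingular matrix $A_P$ on each of these chambers. We define $\Lambda$, $\kappa$, stable solvability and potentials as before, and lifts are taken in $X$. Put $E=\Psi(\Lambda)$. Each chamber is invariant under translation by $\Lambda$. Thus $E$ is a subspace, and for $z\in X$ and $v\in\Lambda$,

$$\Psi(z+v)=\Psi(z)+\Psi(v),\qquad \|z-v\|\le\kappa\|\Psi(z)-\Psi(v)\|. \tag{3.2}$$

A system has *bounded movement* if, for some $L$, every finite sequence $r$ starting at $0$ has a lift with $\operatorname{var}(z)\le L\operatorname{var}(r)$. Suppose this fails. Appending a return to $0$ at most doubles $\operatorname{var}(r)$, so rescaling gives the following:

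$$\text{for each }\Gamma,\text{ some sequence from }0\text{ to }0\text{ of variation }1\text{ has no lift of variation}\le\Gamma. \tag{3.3}$$

The *reduction* $\mathcal S_a$ at $a\in X$ is obtained by deleting the hyperplanes that do not contain $a$. Each chamber $P\subseteq X$ containing $a$ is enlarged to a chamber of the remaining hyperplanes and keeps its matrix $A_P$. The other chambers are discarded. The resulting map is well defined: if $z$ lies in two enlarged chambers, then $a+\eta z$ lies in both original ones for small $\eta\ge0$. For an LCP, this is the elimination of strictly complementary components used in [14, §2.2].

We denote the objects of $\mathcal S_a$ by $X_a,\Psi_a,\Lambda_a,E_a$. Then $a\in\Lambda_a\supseteq\Lambda$, and $\mathcal S_a$ has fewer hyperplanes unless $a\in\Lambda$. Let $O_a$ be the open cone of points lying strictly on the same side as $a$ of each deleted hyperplane. Then

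$$X_a\cap O_a=X\cap O_a,\qquad \Psi_a=\Psi\ \text{ on this set}. \tag{3.4}$$

There are finitely many distinct pairs $(\mathcal S_a,O_a)$.

Let $\bar r$ have the preimages $a_1,\dots,a_s$ in $X$; there is at most one per chamber. Choose $\rho>0$ so that the closed balls of radius $2\rho$ around the $a_i$ are disjoint and lie in the respective $O_{a_i}$. Let $B_i$ be the concentric open balls of radius $\rho$. By (3.2), (3.4) and compactness, there is $\mu>0$ with

$$\Psi(z)=\bar r+\Psi_{a_i}(z-a_i)\ \text{ on }X\cap B_i,\qquad \|\Psi(z)-\bar r\|\ge\mu\ \text{ on }X\setminus\textstyle\bigcup_iB_i. \tag{3.5}$$

**LEMMA 3.5.** *(Localization). If $\mathcal S$ has bounded movement, then every $\bar r$ has a preimage $a$ such that $\mathcal S_a$ has bounded movement. The same holds for stable solvability.*

*Proof.* Either property implies $s\ge1$.

Let $\mathcal S$ have bounded movement with constant $L$, and suppose no $\mathcal S_{a_i}$ does. For each $i$ take the sequence (3.3) with $\Gamma=sL+1$. Concatenate these sequences, multiply by $\eta<\min\{\mu,2\rho/\Gamma\}$, and add $\bar r$. This gives a loop at $\bar r$ of variation $s\eta$.

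By (3.5), any lift of the loop lies in $\bigcup_iB_i$. If it stays in one ball, its variation exceeds $\Gamma\eta$. If it changes balls, its variation is at least $2\rho>\Gamma\eta$. Moving from $0$ to $\bar r$ and repeating the loop $k$ times gives

$$k\Gamma\eta\le L(\|\bar r\|+ks\eta),$$

which is false for large $k$.

Now let $\mathcal S$ be stably solvable with constant $\epsilon$, and suppose no $\mathcal S_{a_i}$ is. Fix $0<\eta<\min\{\epsilon/4,\mu/(3\rho)\}$. For each $i$ there is an $\eta$-Lipschitz $g_i$ that differs from $\Psi_{a_i}$ at every point of $X_{a_i}$. Replacing $g_i$ by $t\,g_i(\cdot/t)$ with small $t>0$, we may assume $\|g_i(0)\|\le\eta\rho$. Set

$$g(z)=\bar r+\sum_i\chi(z-a_i)\,g_i(z-a_i),\qquad \chi(v)=\min\{1,\max\{0,2-\|v\|/\rho\}\}.$$

The summands have disjoint supports, so $\|g-\bar r\|\le3\eta\rho<\mu$ and $g$ is $4\eta$-Lipschitz. By (3.5), $\Psi=g$ has no solution in $X$, a contradiction. ∎

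**LEMMA 3.6.** *(Gluing). Let $\mathcal A\subseteq X\setminus\Lambda$ satisfy $\Psi(\mathcal A)\supseteq\Re^n\setminus E$. Suppose each $\mathcal S_a$, $a\in\mathcal A$, has a potential $V_a$. Then $\mathcal S$ has a potential $V$ with*

$$\operatorname{dom}V\subseteq\Lambda\cup\bigcup_{a\in\mathcal A}(O_a\cap\operatorname{dom}V_a). \tag{3.6}$$

*Proof.* If there are no hyperplanes, $\Psi$ is linear and nonsingular, and $V=0$ works. Otherwise, keep one potential for each of the finitely many pairs $(\mathcal S_a,O_a)$, and let $L_0$ be a common constant. Define the margins

$$\tau_a(r)=\operatorname{dist}\bigl(r,\Psi_a(X_a\setminus O_a)\bigr),\qquad \tau=\max_{a\in\mathcal A}\tau_a,\qquad \sigma_a=\tau-\tau_a .$$

The set $\Psi_a(X_a\setminus O_a)$ is a finite union of polyhedral cones, so it is closed. It contains $E$ and is invariant under translation by $E$. It misses $\Psi(a)$, whose only preimage in $\mathcal S_a$ is $a$ by (3.2). Hence $\tau$ is 1-Lipschitz, positively homogeneous, invariant under $E$, and positive outside $E$. Compactness of the unit sphere of $E^\perp$ yields $\gamma$ with

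$$\operatorname{dist}(r,E)\le\gamma\,\tau(r). \tag{3.7}$$

Let $D_a$ be the set of $z\in X_a$ for which $\sigma_a\le\tau/2$ at $\Psi_a(z)$. It is closed and contains $\Lambda$. If $z\in D_a$ and $\Psi_a(z)\notin E$, then $\tau_a(\Psi_a(z))>0$, so $z\in O_a$. If $\Psi_a(z)\in E$, then $z\in\Lambda$ by (3.2). Thus $D_a\subseteq X\cap(\Lambda\cup O_a)$, and $\Psi_a=\Psi$ on $D_a$.

With $N=2\gamma(L_0+\kappa)$ and $\min\emptyset=\infty$, define

$$V(z)=\min\{V_a(z)+N\sigma_a(\Psi(z)):\ a\in\mathcal A,\ z\in D_a\}.$$

This function is lower semicontinuous, vanishes on $\Lambda$, and satisfies (3.6). To verify (2.5), let $a$ attain the minimum at $z$, and put $\delta=\|r'-\Psi(z)\|$.

Suppose first that $\sigma_a(r')\le\tau(r')/2$. We keep the current reduction and take the point $z'$ supplied by $V_a$. It lies in $D_a$. Since $\sigma_a$ is 2-Lipschitz, (2.5) holds with constant $L_0+2N$.

Suppose instead that $\sigma_a(r')>\tau(r')/2$. Then

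$$V(z)\ge N\sigma_a(\Psi(z))\ge N\tau(r')/2-2N\delta.$$

Choose $b\in\mathcal A$ with $\sigma_b(r')=0$. By (3.7), choose $v\in\Lambda$ with $\|r'-\Psi(v)\|\le\gamma\tau(r')$. Applying (2.5) for $V_b$ at $v$ gives a preimage $z'\in D_b$ of $r'$ with

$$\|z'-v\|+V(z')\le L_0\gamma\tau(r').$$

By (3.2), $\|z-v\|\le\kappa(\delta+\gamma\tau(r'))$. Adding the last two bounds,

$$\|z'-z\|+V(z')\le N\tau(r')/2+\kappa\delta\le V(z)+(2N+\kappa)\delta.\qquad∎$$

*Proof of Theorem 3.3.* If $X$ is empty, $\Psi$ is not onto and all four statements fail. Otherwise, let $\mathcal S$ be the system obtained by restricting $\Psi$ to $X$.

Statement (iv) implies (iii) by Lemma 3.4, and it implies (ii) by summing (2.5) from $z_0=0$.

To see that (ii) implies (i), apply it to ever finer samples of the path, preceded by $0$. The resulting step functions are uniformly bounded in norm and variation. By Helly's selection theorem, a subsequence converges pointwise to a function of bounded variation. The limit solves (2.3) at every $t$, because $\mathcal N_C$ has closed graph.

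Next, (i) implies that $\mathcal S$ has bounded movement. If not, (3.3) gives for each $j$ a loop at $0$ of variation $2^{-j}$ with no lift in $X$ of variation at most $1$. Since $X$ is closed and $\|z\|\le\kappa\|\Psi(z)\|$ on $X$, all sufficiently close sequences also have no such lift. We may therefore move the points off the set $\mathcal Y$ from the proof of Theorem 3.1, keeping their norms and variation below $2^{1-j}$. Now all their preimages lie in $X$. The curve that joins all these points in order, and ends at $0$, has finite length. Parametrized by arc length, it is a Lipschitz path all of whose lifts have infinite variation. This contradicts (i).

Finally, every system that has bounded movement or is stably solvable has a potential. We use induction on the number of hyperplanes. By Lemma 3.5, each $\bar r\notin E$ has a preimage $a$ whose reduction has the same property. Since $a\notin\Lambda$, that reduction has a potential by induction. Lemma 3.6 completes the step and also covers the case of no hyperplanes. Hence (i) and (iii) each imply (iv). ∎

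### 3.3. Generic Matrices

Solvability for every $r$ is plainly necessary for tracking. We now show that it is almost always sufficient.

**THEOREM 3.7.** *(Generic Sufficiency of Solvability). For each polyhedral cone $C$ there is a nonzero polynomial $\Delta$ on $\Re^{n\times n}$ with the following property. If $\Delta(M)\ne0$ and (2.3) is solvable for every $r$, then (i)–(iv) of Theorem 3.3 hold.*

*Proof.* Consider all lists $(U_i,\Pi_i)_{i\le s}$, where $s$ is at most the number of chambers, each $U_i$ is an intersection of some of the hyperplanes (possibly $\Re^n$), and each $\Pi_i$ is one of the maps $\Pi_P$. Each of these finitely many lists defines a linear map on $U_1\times\dots\times U_s\times\Re^n$,

$$T_M(z_1,\dots,z_s,r)=\bigl(z_i+(M-I)\Pi_iz_i-r\bigr)_{i\le s}.$$

For each list, fix bases and choose a largest minor of $T_M$ that is not identically zero in $M$. Let $\Delta$ be the product of these minors and of all $\det A_P$. The latter equal $1$ at $M=I$, so $\Delta\not\equiv0$. If $\Delta(M)\ne0$, the LGE is nondegenerate and every $T_M$ has locally constant rank as a function of $M$.

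Let $\mathcal S$ be the system of the LGE, or any system obtained from it by repeated reduction, and suppose its map is onto. We claim that every $\bar r$ has a preimage whose reduction is onto. Induction with Lemma 3.6 then gives a potential and proves the theorem.

Let $a_1,\dots,a_s$ be the preimages of $\bar r$. Take $U_i=\Lambda_{a_i}$, and take $\Pi_i$ so that $I+(M-I)\Pi_i$ is the matrix of a chamber of $\mathcal S$ containing $a_i$. Then $x=(a_1,\dots,a_s,\bar r)$ lies in $\ker T_M$. The vectors $u_i=\Pi_ia_i$ are distinct, because $a_i=\bar r-(M-I)u_i$. The orthogonal complement of the range of $T_M$ is

$$Y=\Bigl\{(y_1,\dots,y_s):\ y_i\perp E_{a_i},\ \sum_iy_i=0\Bigr\}.$$

We show that $Y=\{0\}$. By constancy of rank, for every matrix $\dot M$ there is a differentiable curve $x(t)\in\ker T_{M+t\dot M}$ with $x(0)=x$. Differentiating $T_{M+t\dot M}\,x(t)=0$ at $t=0$ and pairing with $y\in Y$ gives $\sum_iy_i^T\dot Mu_i=0$. Since $\dot M$ is arbitrary,

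$$\sum_iy_iu_i^T=0 .$$

Thus $((u_i)_j\,y_i)_{i\le s}$ belongs to $Y$ for every coordinate $j$. By repetition, $(\phi(u_i)y_i)_{i\le s}\in Y$ for every polynomial $\phi$. Take $\phi$ equal to $1$ at $u_i$ and $0$ at the other points. The zero-sum condition gives $y_i=0$. Hence $T_M$ is onto.

Suppose each $\Psi_{a_i}$ misses some vector $b_i$. Since $T_M$ is onto, there is a single $b$ with $b-b_i\in E_{a_i}$ for all $i$. The range of $\Psi_{a_i}$ is a cone invariant under translation by $E_{a_i}$, so it misses $\eta b$ for every $\eta>0$. By (3.5), $\bar r+\eta b$ has no preimage for small $\eta$. This contradiction proves the claim. ∎

**Discussion of Theorem 3.7.** Taking $C=\Re^n_+$ in Theorems 3.1 and 3.7 gives the two LCP statements of the introduction. The step $Y=\{0\}$ says that the singularities at distinct solutions can be perturbed independently. It is a relative of Whiteley's theorem on incidence structures with generic normals [13].

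The exceptional set cannot be dropped. The case $b=1$ of Section 2.1 is a degenerate exception. Kelly and Watson [7] found a nondegenerate $4\times4$ Q-matrix that is a limit of matrices $M'$ that are not Q-matrices. Taking $g(z)=r-(M'-M)\Pi z$ shows that it is not stably solvable. For that matrix, some Lipschitz data path has no solution path of bounded variation.

## 4. Tracking Strategy

We return to the nonlinear GE. Let the LGE be stably solvable, and fix a potential $V$ with constant $L$. As in [14], each step solves

$$0\in F(w_k,p_{k+1})+F_w(w_k,p_k)(w-w_k)+\mathcal N_K(w). \tag{4.1}$$

By (2.2), near $w^*$ this reads $\Psi(z)=g_k(z)$, where

$$g_k(z)=F^*+M\Pi z-F(w_k,p_{k+1})-F_w(w_k,p_k)(w^*+\Pi z-w_k).$$

The new ingredient is the choice among its solutions.

**Potential Tracking Algorithm.** Start from $p_0=p^*$, $w_0=w^*$, $z_0=0$. For $k=0,1,\dots$:

1. Receive $p_{k+1}$.
2. Among the solutions of $\Psi(z)=g_k(z)$, let $z_{k+1}$ minimize $\frac12\|z-z_k\|+V(z)$.
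3. Set $w_{k+1}=w^*+\Pi z_{k+1}$.

Write $\pi_k=\|p_{k+1}-p_k\|$ and $s_k=\|z_{k+1}-z_k\|$. Note that $\|w_{k+1}-w_k\|\le s_k$.

**THEOREM 4.1.** *(Stability of Tracking). Assume the LGE is stably solvable and $F_w$ is Lipschitz near $(w^*,p^*)$. There are $\delta>0$ and $L_*\ge1$ such that the following holds for every data sequence with $\|p_k-p^*\|\le\delta$. The algorithm is well defined, $w_{k+1}$ solves (4.1), and for every $m$,*

$$\sum_{k<m}s_k\le L_*\sum_{k<m}\pi_k. \tag{4.2}$$

*Moreover, (2.1) has an exact solution $\hat w_{k+1}$ at $p_{k+1}$ with*

$$\|w_{k+1}-\hat w_{k+1}\|\le L_*(s_k+\pi_k)s_k. \tag{4.3}$$

*Proof.* Let $\epsilon=\min\{1/(12L),1/(4\kappa)\}$. Choose $R$ so small that (2.2) holds for $\|u\|,\|\nu\|\le R$, and that $\|F_w-M\|\le\epsilon$ for $\|w-w^*\|,\|p-p^*\|\le R$. Let $\beta>0$ be a Lipschitz constant there for $F$ and $F_w$. Take $\delta=\min\{R,R/(4\kappa\beta)\}$.

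Redefine $G(\cdot,p)$ outside the ball $\|z\|\le R$ by composing it with the projection onto that ball. Then $G(\cdot,p)$ is $\epsilon$-Lipschitz and $\|G\|\le\epsilon R+\beta\delta\le R/(2\kappa)$. So every solution of $\Psi=G(\cdot,p)$ in $X$ lies in the ball and yields a solution of (2.1).

Suppose $z_k\in\operatorname{dom}V$ and $\|z_k\|\le R$. The map $g_k$ is $\epsilon$-Lipschitz, and $g_k(z_k)=G(z_k,p_{k+1})$. By Lemma 3.4 and lower semicontinuity, the minimum in Step 2 is finite and attained. Since $z_{k+1}\in X$,

$$\|z_{k+1}\|\le\kappa\|g_k(z_{k+1})\|\le R/2+(\|z_{k+1}\|+R)/4 .$$

Thus $\|z_{k+1}\|\le R$, and $w_{k+1}$ solves (4.1).

Let $\xi_k=\|\Psi(z_k)-G(z_k,p_k)\|$, so that $\xi_0=0$. The residual $\xi_{k+1}$ is the linearization error in (4.1). The mean value theorem gives

$$\xi_{k+1}\le\min\{2\epsilon s_k,\ \beta(s_k+\pi_k)s_k\}. \tag{4.4}$$

Lemma 3.4 and the selection rule give

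$$\tfrac12s_k+V(z_{k+1})\le V(z_k)+L(\xi_k+\beta\pi_k).$$

Summing and using $2L\epsilon\le1/6$, we obtain $\sum_{k<m}s_k\le3L\beta\sum_{k<m}\pi_k$.

Near a fold, a small residual need not imply that a solution is close. To prove (4.3) we use the selection rule a second time. Put $z=z_{k+1}$ and $\xi=\xi_{k+1}$. Lemma 3.4, applied to $G(\cdot,p_{k+1})$ at $z$, gives an exact solution $z'\in\operatorname{dom}V$ with

$$(1-L\epsilon)\|z'-z\|+V(z')\le V(z)+L\xi .$$

We have $\|\Psi(z')-g_k(z')\|\le\xi+2\epsilon\|z'-z\|$. The same lemma, applied to $g_k$ at $z'$, gives a solution $z''$ of $\Psi=g_k$ with

$$(1-L\epsilon)\|z''-z'\|+V(z'')\le V(z')+L\xi+2L\epsilon\|z'-z\|.$$

Since $z''$ was a candidate in Step 2,

$$V(z)\le V(z'')+\tfrac12\|z''-z'\|+\tfrac12\|z'-z\|.$$

Adding the three inequalities yields $(\frac12-3L\epsilon)\|z'-z\|\le2L\xi$, so $\|z'-z\|\le8L\xi$. Take $\hat w_{k+1}=w^*+\Pi z'$ and $L_*=\max\{1,8L\beta\}$, and apply (4.4). ∎

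**COROLLARY 4.2.** *In Theorem 4.1, assume also that $\pi_k\le\Delta t$, and fix $\theta\in(0,1)$.*

*(i) At all but at most $\theta m$ of the first $m$ steps, the iterate is within $2L_*^3\Delta t^2/\theta^2$ of an exact solution.*

*(ii) If the step is repeated with unchanged data whenever $s_k>L_*\Delta t/\theta$, this bound holds at every sample. The first $m$ samples then use at most $(1+\theta)m$ problems (4.1).*

*Proof.* By (4.2), at most $\theta m$ steps have $s_k>L_*\Delta t/\theta$. Repeating data does not increase $\sum\pi_k$, so this count also holds in (ii). Apply (4.3) to the other steps. ∎

**Discussion of Theorem 4.1.** The constants do not depend on the horizon or on the data path. Stable solvability cannot be weakened when $F(w,p)=F_0(w)-p$. Indeed, if exact solutions starting from $w^*$ can always be chosen with movement bounded by a fixed multiple of that of the data, the rescaling in Corollary 3.2 gives Theorem 3.3(ii).

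We make no claim that Step 2 is cheap. It compares at most one candidate per chamber of $X$, hence at most $2^{n_s}$ candidates for an LCP with $n_s$ weakly active components. It also evaluates the recursively defined function $V$. The constants may depend on the dimension.

## 5. On-Line Nonlinear Programming

Consider

$$\min f(x,p)\quad\text{s.t.}\quad c(x,p)=0,\quad x\ge0, \tag{5.1}$$

where $f$ and $c$ have locally Lipschitz second derivatives. With $\mathcal L=f+\lambda^Tc$, the optimality conditions have the form (2.1), where $w=(x,\lambda)$ and $F=(\nabla_x\mathcal L,-c)$.

At $(w^*,p^*)$, let $H=\nabla_{xx}\mathcal L$ and let $J$ be the Jacobian of $c$ in $x$. Let $\mathcal I^*$ index the inactive bounds, and $\mathcal W^*$ the active bounds with zero multiplier. For disjoint index sets, define

$$C(\mathcal I,\mathcal W)=\{d:\ d_i\ge0\text{ for }i\in\mathcal W,\ \ d_i=0\text{ for }i\notin\mathcal I\cup\mathcal W\}.$$

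Call $(\mathcal I,\mathcal W)$ *sufficient* if $d^THd>0$ for all nonzero $d\in C(\mathcal I,\mathcal W)$ with $Jd=0$. Sufficiency of $(\mathcal I^*,\mathcal W^*)$ is the ordinary second-order sufficient condition. The strong condition used in [14] drops the sign restrictions on $d$.

**THEOREM 5.1.** *(Tracking of Local Minimizers). Assume that $(\mathcal I^*,\mathcal W^*)$ is sufficient and that*

$$\begin{bmatrix}H_{\mathcal B\mathcal B}&J_{\mathcal B}^T\\ J_{\mathcal B}&0\end{bmatrix}\ \text{ is nonsingular whenever }\ \mathcal I^*\subseteq\mathcal B\subseteq\mathcal I^*\cup\mathcal W^*. \tag{5.2}$$

*Then the LGE is stably solvable. Moreover, $V$ and $\delta$ can be chosen so that each $\hat w_k$ in Theorem 4.1 gives a strict local minimizer of (5.1).*

*Proof.* Consider pairs with $\mathcal I\supseteq\mathcal I^*$ and $\mathcal I\cup\mathcal W\subseteq\mathcal I^*\cup\mathcal W^*$. By (5.2), the optimality conditions of

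$$\min\ \tfrac12d^THd-r_1^Td\quad\text{s.t.}\quad Jd=-r_2,\quad d\in C(\mathcal I,\mathcal W) \tag{5.3}$$

form a nondegenerate system with hyperplanes $z_i=0$, $i\in\mathcal W$. The pair $(\mathcal I^*,\mathcal W^*)$ gives the LGE. The reduction at $z$ is the system of the pair

$$\mathcal I_z=\mathcal I\cup\{i\in\mathcal W:z_i>0\},\qquad \mathcal W_z=\{i\in\mathcal W:z_i=0\}.$$

We prove by induction on $|\mathcal W|$ that each sufficient pair has a potential whose domain contains only points $z$ with $(\mathcal I_z,\mathcal W_z)$ sufficient.

By (5.2), $J_{\mathcal I}$ has full row rank, so (5.3) is always feasible. Sufficiency makes its objective coercive on the feasible set. A global minimizer and its multipliers give a preimage $a$ of $r=(r_1,r_2)$. By optimality, $d^THd\ge0$ on $C(\mathcal I_a,\mathcal W_a)\cap\ker J$.

If equality held at some $d\ne0$, then $d$ would minimize the quadratic form on this cone. Its optimality conditions would give a nonzero null vector of the matrix (5.2), with $\mathcal B=\mathcal I_a\cup\{i\in\mathcal W_a:d_i>0\}$. Hence $(\mathcal I_a,\mathcal W_a)$ is sufficient.

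Now apply the induction hypothesis and Lemma 3.6. Points of $\Lambda$ have the pair $(\mathcal I,\mathcal W)$. Points of $O_a$ have the same pair in the system and in its reduction. Thus (3.6) completes the induction, and Theorem 3.3 gives stable solvability.

In the proof of Theorem 4.1, $\hat w_{k+1}$ comes from a point $z'\in\operatorname{dom}V$ with $\|z'\|\le R$. For small $R$, its inactive and weakly active bounds are indexed by $\mathcal I_{z'}$ and $\mathcal W_{z'}$. By compactness, sufficiency of finitely many pairs persists under small changes in $H$ and $J$. So for small $R$, the second-order sufficient condition holds at $\hat w_{k+1}$. ∎

If the strong second-order condition fails at such a point, the point is not strongly regular [3]. By Corollary 3.2, some arbitrarily small perturbation paths then force jumps. The case $b=1$ of Section 2.1, viewed at the origin with an arbitrary linear term as data, shows that (5.2) cannot be omitted.

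## 6. Example

Two simpler selection rules suggest themselves, and both fail. The rule "take the global minimizer" jumps at every sign change of $s$ in Section 2.1, even for $b>1$. For the rule "take the nearest solution", consider $\min_{w\ge0}\frac12w^TMw-r^Tw$ with

$$M=\begin{bmatrix}1&2&1\\2&1&1\\1&1&1/2\end{bmatrix}.$$

All entries are positive and all principal minors are nonzero, so Theorem 5.1 applies at $w^*=0$, $r=0$. Since the problem equals its linearization, its potential works for data of any size.

At $r=(1,1,1)$, checking the eight supports gives exactly three stationary points: $e_1$, $e_2$ and $2e_3$. For nearby data, all stationary points are close to one of these. A stationary point near $e_1$ satisfies

$$w_2=0,\qquad w_1+w_3=r_1,\qquad w_1+w_3/2\ge r_3 .$$

Such a point exists exactly when $r_1\ge r_3$. Similarly, one near $e_2$ exists exactly when $r_2\ge r_3$.

Let the data alternate between $(1+\eta,1-\eta,1)$ and $(1-\eta,1+\eta,1)$, and start near $e_1$. Since $\|e_1-e_2\|=\sqrt2$, while $2e_3$ is at distance $\sqrt5$ from both, the nearest solution alternates between neighborhoods of $e_1$ and $e_2$. It moves about $\sqrt2$ per step, however small $\eta$ is. Bounded movement requires the longer jump to $2e_3$, and by (4.2) the potential rule eventually makes it when $\eta$ is small.

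## 7. Conclusions and Future Work

For linear GEs over polyhedral cones, strong regularity is exactly the condition for tracking every Lipschitz data path without jumps. Stable solvability is exactly the condition for tracking with bounded total movement, and for almost every matrix it reduces to solvability. Under stable solvability, the one-LCP iteration with a potential-based selection rule remains second-order accurate at all but a prescribed fraction of the steps, for data near the reference value.

We do not know how the best movement constant grows with the number of weakly active constraints, or when a potential can be evaluated efficiently. It also remains open whether Theorem 3.7 holds for generic symmetric matrices and whether the results extend to nonpolyhedral cones.
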